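# When does the optimal policy supply its own coverage? Smoothed regret of online reinforcement learning with function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Viano and Cevher (2023) asked whether coverage conditions can improve on $\sqrt T$ regret in online reinforcement learning (RL) when a structural assumption is already in place. We identify a condition that does: the optimal policy should cover the trajectories that nearly tie with it. We then show that a small random perturbation enforces this condition.

Take any MDP with $A$ actions and horizon $H$, and add one random constant from $[0,\sigma]$ to the reward of each step and action. Optimism with a function class of small eluder dimension then has expected regret $T^{o(1)}/\sigma$, with no gap, margin or diversity assumption. The regret is polylogarithmic in $T$ for fixed $H$, and at most $\exp((\log T)^{1/2+o(1)})$ when the problem parameters are polylogarithmic in $T$. The latter rate is optimal, because a long horizon lets an MDP measure the perturbation and cancel it. In linear MDPs this cannot happen, and LSVI-UCB has expected regret $\mathrm{poly}(d,A,H,\log T)/\sigma$.

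## 1 Introduction

Online RL in large state spaces relies on function approximation. Regret $\widetilde{\mathcal O}(\sqrt T)$ is known under structural assumptions, such as linearity (Jin et al., 2020) or bounded eluder dimension (Wang et al., 2020; Jin et al., 2021). It is also known under coverability, which asks that some distribution cover all policies (Xie et al., 2023).

Liu et al. (2023) proposed two further uses of coverage: covering only a neighbourhood of a reference policy, and combining coverage with structure to beat $\sqrt T$. Coverability cannot achieve the second goal, since a two-armed bandit has coverability 2 and minimax regret of order $\sqrt T$. The usual route to logarithmic regret is a uniform gap between the best action and the others. That assumption fails whenever $Q^\star$ is continuous on a connected state space and the best action changes somewhere.

In Section 3, we define a *self-coverage* coefficient, in which the optimal policy plays the role of the data distribution. It gives every rate between $\sqrt T$ and polylogarithmic regret.

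In Section 4, we prove the main result. After $HA$ random constants are added to the rewards, self-coverage holds for arbitrary transitions, and the expected regret is subpolynomial. We also prove a nearly matching lower bound for all algorithms.

In Section 5, we show that linear MDPs admit polylogarithmic expected regret with polynomial dependence on every parameter.

**Technical contributions:** A perturbation at step $h$ changes the optimal decisions before step $h$. The states at which it is supposed to break ties therefore depend on the perturbation itself. We handle this with 1) a potential argument in the space of rewards, along directions that break several ties at once, and 2) a multiscale bound on trajectories with many ties. The lower bound turns the same dependence into a mechanism that halves the effective noise every two steps.

**Goal of this paper:** We study the regret of optimism on slightly perturbed instances. The algorithms know neither the perturbation nor its size. We assume finitely many actions and i.i.d. initial states, and the algorithm for general function classes is not computationally efficient.

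## 2 Preliminaries and related work

**Notations:** $C,c>0$ are absolute constants that may change between occurrences, and $T\ge2$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors. For a measure $\eta$, write $\eta(g;E)=\int_E g\,\mathrm d\eta$.

### 2.1 Basic concepts

**Markov decision processes:** An episodic MDP has a measurable state space, $A\ge2$ actions, horizon $H$, initial law $\rho$ and transitions $P_h$. Observed rewards lie in $[0,1]$ and have means $r_h(s,a)$. The Bellman operator is $\mathcal T_hf=r_h+P_h\max_af(\cdot,a)$. Define the *lead* and the *gap* of an action by
$$\ell_h(s,a)=Q^\star_h(s,a)-\max_{a'\ne a}Q^\star_h(s,a'),\qquad \mathrm{gap}_h(s,a)=\max\{0,-\ell_h(s,a)\}.$$
By telescoping, the expected regret over $T$ episodes is
$$R(T)=\mathbb E\sum_{t\le T}\sum_{h\le H}\mathrm{gap}_h(s^t_h,a^t_h).\tag{1}$$

**Smoothed regret:** Fix $\sigma\in(0,1)$ and any MDP with mean rewards in $[0,1-\sigma]$. Before learning starts, draw independent *offsets* $\xi_{h,a}$ uniformly from $[0,\sigma]$, and replace $r_h(s,a)$ by $r_h(s,a)+\xi_{h,a}$. The offsets are the same in all states and episodes. Following Spielman and Teng (2004), we call $\mathbb E_\xi R(T)$ the *smoothed regret*.

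**Eluder dimension:** For a function class $\mathcal E$, let $\dim_E(\mathcal E,\epsilon)$ be the greatest length of a sequence $(z_i,f_i)$, with $f_i\in\mathcal E$, such that for some common $u\ge\epsilon$,
$$\sum_{k<i}f_i(z_k)^2\le u^2<f_i(z_i)^2\quad\text{for all }i.$$
For $\mathcal E=\mathcal F-\mathcal F$, this is the eluder dimension of $\mathcal F$. For linear functions on $\mathbb R^d$ with features and weights of norm at most $W$, it is $\mathcal O(d\log(2+W^2/\epsilon))$ (Russo and Van Roy, 2013).

### 2.2 Related works on fast rates

**Gaps and margins:** Logarithmic regret under a uniform gap is known for tabular MDPs (Simchowitz and Jamieson, 2019), linear MDPs (He et al., 2021; Zhang et al., 2026) and eluder classes (Velegkas et al., 2022). Papini et al. (2021) obtain constant regret from a gap together with spanning optimal features. Hu et al. (2021) assume a margin condition, and Duan and Wainwright (2024) assume stability. We assume none of these.

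**Coverage:** Theorem 2 of Liu et al. (2023) states fast rates for LSVI-UCB under a low-variance assumption on the Gram matrices that the algorithm generates. We do not use it. Its proof bounds the top eigenvalue of an unnormalized Gram matrix by $d$, although this eigenvalue can grow linearly with the number of episodes.

**Random instances:** Polylogarithmic Bayes regret is known for bandits with finitely many fixed arms (Lai, 1987; Atsidakou et al., 2023). Those proofs integrate an inverse gap over the prior. With continuous states, the minimum gap can be zero for every draw. Kannan et al. (2018) perturb bandit contexts afresh in each round, which supplies diversity directly. To our knowledge, no published work bounds the smoothed regret of RL with general function approximation below $\sqrt T$.

### 2.3 Coverage conditions

Coverability is $\inf_\mu\sup_{\pi,h}\|\rho_h^\pi/\mu_h\|_\infty$, where $\rho_h^\pi$ is the occupancy measure. The partial coverability of Liu et al. (2023) restricts $\pi$ to a neighbourhood of a reference policy. In both, $\mu$ may be expensive or impossible to sample. Our condition keeps the neighbourhood but takes $\mu$ from the optimal policy, whose samples cost no regret.

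### 2.4 Basic assumptions

An *envelope* of $\mathcal E$ is a function $\sup_{f\in\mathcal U}|f|$ with $\mathcal U\subseteq\mathcal E$. All classes are separable in the supremum norm, which makes the suprema below measurable.

**Assumption 1 (Optimism).** There are classes $\mathcal E_1,\dots,\mathcal E_H$ and a number $B\ge1$ with the following property. The history before episode $t$ determines functions $\bar Q^t_h\le H$, with $\bar Q^t_{H+1}=0$, and envelopes $b^t_h$ of $\mathcal E_h$. The agent follows a deterministic greedy policy of $\bar Q^t$. With probability at least $1-1/T$,
$$Q_h^\star\le\bar Q^t_h\le\mathcal T_h\bar Q^t_{h+1}+b^t_h\quad\text{for all }t,h.\tag{2}$$
Moreover, $\mathbb E\sum_{t,h}\min\{H,b^t_h(s^t_h,a^t_h)\}^2\le B$.

We write $d_E=\max\{1,\max_h\dim_E(\mathcal E_h,1/(HT^2))\}$. The assumption contains what the usual $\sqrt T$ analysis uses. The following examples are verified in Appendix A.

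**Proposition 1.** *Assumption 1 holds in each of these cases.*

* **Case 1 (general classes).** *The class $\mathcal F=\prod_h\mathcal F_h$ is $[0,H]$-valued, contains $Q^\star$, and satisfies $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. The agent is greedy for the pointwise maximum of the GOLF confidence set. Here $\mathcal E_h=\mathcal F_h-\mathcal F_h$ and $B=\widetilde{\mathcal O}(H^3d_E\log(2\mathscr N))$, where $\mathscr N$ is the $1/T$-covering number of $\mathcal F$.*
* **Case 2 (linear MDPs).** *The agent runs LSVI-UCB. Here $d_E=\widetilde{\mathcal O}(d)$ and $B=\widetilde{\mathcal O}(d^3H^3)$.*
* **Case 3 (linear rewards, arbitrary known transitions).** *The agent plans with upper confidence bounds on the rewards. Here $d_E=\widetilde{\mathcal O}(d)$ and $B=\widetilde{\mathcal O}(d^2H)$.*

For smoothed regret, the same $\mathcal E_h$ and $B$ must work for every $\xi$. In Cases 2 and 3, this is arranged by appending the $A$ action indicators to the features.

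## 3 Warm-up: Self-coverage gives fast rates

A *path* of length $j$ is $x=(s_1,a_1,\dots,s_j,a_j)$. Let $\mathbb M_j$ be the measure on paths that draws states from $\rho$ and $P$ and uses counting measure on actions. The path law of a deterministic policy is the restriction of $\mathbb M_j$ to the paths consistent with it.

The *margin* of a path is $m(x)=\min_{h\le j}\ell_h(s_h,a_h)$. At scale $\tau$, the path is *clear* if $m>\tau$ and *tied* if $|m|\le\tau$. Clear paths follow the optimal policy, so their total mass is at most one.

**Definition 1 (Self-coverage).** Let $\mathcal G_{j,\tau}$ consist of the functions $\min\{1,2Hb(s_j,a_j)/\tau\}^2$, where $b$ is an envelope of $\mathcal E_j$. Define
$$\kappa(\tau)=\max_{j\le H}\ \sup_{g\in\mathcal G_{j,\tau}}\ \frac{\mathbb M_j(g;\,|m|\le\tau)}{\mathbb M_j(g;\,m\ge-\tau)+1/T}\ \in[0,1].$$

**Remark:** If $\kappa(\tau)\le1/2$, rearranging gives
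$$\mathbb M_j(g;\text{tied})\le2\kappa(\tau)\big(\mathbb M_j(g;\text{clear})+1/T\big).\tag{3}$$
Thus uncertainty on tied paths is dominated by uncertainty that optimal play removes.

Let $\mathcal D=\{2H^22^{-i}:i=0,1,\dots\}\cap(2/T,\infty)$. The next theorem is proved in Appendix B.

**Theorem 1.** *Under Assumption 1,*
$$R(T)\le20\sum_{\tau\in\mathcal D}\kappa(\tau)\min\Big\{T\tau,\frac{HB}{\tau}\Big\}+19H^2.$$

**Remark:** *i)* The trivial bound $\kappa\le1$ gives the usual leading term $\mathcal O(\sqrt{HBT})$.

*ii)* If the best action always leads by at least $\Delta$, then $\kappa(\tau)=0$ for $\tau<\Delta$. The leading term is $\mathcal O(HB/\Delta)$.

*iii)* If $\kappa(\tau)=\mathcal O(\tau^\alpha)$ with $0\le\alpha\le1$ and $B$ is polylogarithmic, the regret is $\widetilde{\mathcal O}(T^{(1-\alpha)/2})$.

## 4 Self-coverage under random offsets

### 4.1 Subpolynomial regret bound

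Our main theorem bounds $\kappa$ for arbitrary transitions. Its proof is in Appendix C.

**Theorem 2.** *Suppose Assumption 1 holds for every $\xi\in[0,\sigma]^{HA}$ with the same classes and the same $B$. Put*
$$\Psi=\min\Big\{(1+2A)^H,\ \exp\Big(C\sqrt{\log T\,\log(AH)}+C\log(2H)\log(AH)\Big)\Big\}.$$
*Then $\mathbb E_\xi\kappa(\tau)\le CHd_E\Psi(\log T)^2\,\tau/\sigma$ for every $\tau\in\mathcal D$, and*
$$\mathbb E_\xi R(T)\le\frac{CH^2Bd_E\,\Psi\log^3(HT)}{\sigma}.$$

**Remark:** Suppose $B$, $d_E$ and $1/\sigma$ are polylogarithmic in $T$.

*i)* For fixed $H$ and $A$, the smoothed regret is polylogarithmic. If $H$ and $A$ are polylogarithmic, it is at most $\exp((\log T)^{1/2+o(1)})$.

*ii)* The policy of a uniformly chosen episode has expected suboptimality $\mathbb E_\xi R(T)/T$. In both regimes, accuracy $\epsilon$ therefore needs $\epsilon^{-1-o(1)}$ episodes.

*iii)* The factor $1/\sigma$ is necessary. For small $\sigma$, take two arms with means $1/2$ and $1/2\pm\max\{2\sigma,T^{-1/2}/4\}$. The standard two-point argument gives $\Omega(\min\{1/\sigma,\sqrt T\})$.

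**Proof sketch:** Suppose a tied path has small leads at only $k$ steps. Raise the offsets of its actions at those steps at speeds $1,2,4,\dots$, starting from the last. This makes the path clear and keeps it clear for a while. Along this line of rewards, the paths tied at one point help to cover those tied at later points. The eluder dimension limits how often that coverage can fail. The cost is exponential in $k$, but paths with many small leads have negligible mass.

### 4.2 Long horizons can cancel the offsets

The factor $\Psi$ cannot be made polynomial in $H$ and $\log T$. The proof is in Appendix D.

**Theorem 3.** *Let $\sigma=1/32$, $n\ge1$ and $H\ge2n+1$. There are two MDPs with two actions and identical transitions, whose perturbed rewards are linear in a common four-dimensional feature map, with the following property. For every $\xi\in[0,\sigma]^{2H}$, every $T\ge2^{Cn^2}$ and every algorithm, the two regrets sum to at least $c\,2^n$. This holds even if the algorithm knows the transitions and $\xi$.*

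**Remark:** These instances belong to Case 3. Choosing the largest admissible $n$ and comparing with Theorem 2 gives the minimax smoothed regret of that case, for $A=2$, $d=4$ and $\sigma=1/32$:

| Horizon | Minimax smoothed regret |
|---|---|
| $\log\log T\le H\le\sqrt{\log T}$ | $2^{\Theta(H)}$ |
| $\sqrt{\log T}\le H\le\mathrm{polylog}\,T$ | $\exp\big((\log T)^{1/2+o(1)}\big)$ |

**Proof sketch:** Each optimal decision reveals an inequality between the current offsets and later ones. The MDP stores these inequalities in its state. Two such inequalities halve the error in its estimate of later offsets. At the last step, it uses the estimate to present a bandit problem with gap of order $2^{-n}$.

## 5 Low rank removes the horizon effect

The construction above remembers a real number to high precision. Low-rank transitions prevent this. Consider a linear MDP with the normalization of Jin et al. (2020), whose features represent the perturbed reward for every $\xi$. Run LSVI-UCB with $\beta=CdH\sqrt{\log(dHT)}$ for a sufficiently large $C$. When clipping at $H$ creates a tie, choose the action with the largest unclipped estimate.

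**Theorem 4.** *In this setting, $\mathbb E_\xi R(T)=\widetilde{\mathcal O}(Ad^6H^5/\sigma)$.*

**Proof sketch:** A single reference measure covers all state distributions at step $h$, and their densities lie in a $d$-dimensional space. We apply the potential argument to all these densities at once, so their dependence on $\xi$ no longer matters. See Appendix E.

## 6 Conclusion

Coverage of tied paths by the optimal policy gives regret below $\sqrt T$, and $HA$ random offsets suffice to produce it. The price of a long horizon is subpolynomial in general and polynomial in $H$ for linear MDPs. It remains open whether $\Psi$ can be made polynomial in Case 1, which our lower bound does not cover.

# Appendix

## A Proof for Section 2.4

**Case 1.** Define
$$\mathcal L^t_h(f,f')=\sum_{i<t}\Big(f(s^i_h,a^i_h)-r^i_h-\max_af'(s^i_{h+1},a)\Big)^2.$$
The GOLF set $\mathcal F^t$ consists of those $f\in\mathcal F$ with $\mathcal L_h^t(f_h,f_{h+1})\le\inf_{g\in\mathcal F_h}\mathcal L_h^t(g,f_{h+1})+\beta$ for all $h$. Take $\beta=CH^2\log(\mathscr NHT)$.

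We use the standard least-squares guarantee (Jin et al., 2021, Lemmas 39 and 40). With probability at least $1-1/T$, for all $t,h$,
$$Q^\star\in\mathcal F^t,\qquad\sum_{i<t}(f_h-\mathcal T_hf_{h+1})^2(s_h^i,a_h^i)\le C\beta\quad\text{for all }f\in\mathcal F^t.$$
Their argument uses only membership in $\mathcal F^t$ and that each policy is determined by the past.

Take $\bar Q_h^t=\sup_{f\in\mathcal F^t}f_h$, as Wen and Van Roy (2013) do for deterministic systems, and $b_h^t=\sup_{f\in\mathcal F^t}|f_h-\mathcal T_hf_{h+1}|$. Completeness makes $b_h^t$ an envelope of $\mathcal F_h-\mathcal F_h$. Monotonicity of $\mathcal T_h$ gives (2).

For $u\ge1/T$, Lemma 3 applied to squared residuals shows that $b_h^t(s_h^t,a_h^t)>u$ in at most $d_E(C\beta/u^2+1)$ episodes. Summing over dyadic $u$ bounds the squared bonuses at step $h$ by $C\beta d_E\log(HT)$. The failure event adds at most $H^3$ to $B$.

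**Case 2.** Let $\|\phi\|\le1$ and $\Lambda_h^t=I+\sum_{i<t}\phi(s_h^i,a_h^i)\phi(s_h^i,a_h^i)^\top$. LSVI-UCB computes a ridge estimate $w_h^t$ of the backup and sets
$$\tilde Q_h^t=\langle\phi,w_h^t\rangle+e_h^t,\qquad e_h^t=\beta\|\phi\|_{(\Lambda_h^t)^{-1}},\qquad\bar Q^t_h=\min\{H,\tilde Q_h^t\}.$$
Jin et al. (2020, Lemmas B.3 and B.4) bound the regression error by $CdH\sqrt{\log(\beta dHT)}\,\|\phi\|_{(\Lambda_h^t)^{-1}}$. Reward noise adds a smaller term (Abbasi-Yadkori et al., 2011, Theorem 2). For the $\beta$ of Section 5, with probability at least $1-1/T$,
$$\mathcal T_h\bar Q^t_{h+1}+\tfrac12e_h^t\le\tilde Q_h^t\le\mathcal T_h\bar Q^t_{h+1}+\tfrac32e_h^t\quad\text{for all }t,h.\tag{4}$$
Backward induction gives (2) with $b=\frac32e$, which is an envelope of linear functions of norm at most $\frac32\beta$. The elliptical potential lemma gives
$$\sum_{t,h}e_h^t(s_h^t,a_h^t)^2\le2\beta^2dH\log(1+T).\tag{5}$$

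**Case 3.** Let the reward parameters have norm $\mathcal O(\sqrt d)$. By the same theorem of Abbasi-Yadkori et al., ridge regression on the rewards satisfies $|\hat r_h^t-r_h|\le e_h^t$ for all $t,h$ with probability at least $1-1/T$, now with $\beta=\widetilde{\mathcal O}(\sqrt d)$. Take $\bar Q_h^t=\min\{H,\hat r_h^t+e_h^t+P_h\max_a\bar Q_{h+1}^t\}$ and $b=2e$, and use (5). ∎

## B Proof for Section 3

Fix an episode in which (2) holds. Let $\pi$ be its policy and $\Delta=\mathbb E_\pi\sum_h\mathrm{gap}_h$. Replace $b_h$ by $\min\{H,b_h\}$, which preserves (2), and put $B_t=\mathbb E_\pi\sum_hb_h^2$. Unrolling (2) gives
$$\mathrm{gap}_h(s,\pi_h(s))\le V_h^\star(s)-V_h^\pi(s)\le\mathbb E_\pi\Big[\sum_{j\ge h}b_j\,\Big|\,s_h=s\Big].\tag{6}$$

**Step 1: only tied paths matter.** This step adapts surplus clipping (Simchowitz and Jamieson, 2019; Dann et al., 2021). Let $m_j$ be the margin of the first $j$ steps. Applying (6) at the first step with a positive gap gives
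$$\Delta\le\mathbb E_\pi\sum_jb_j\mathbf 1\{m_j<0\}.$$
The terms with $m_j<-2Hb_j$ sum to at most $\frac12\max_h\mathrm{gap}_h$, whose expectation is at most $\Delta/2$. Hence
$$\Delta\le2\,\mathbb E_\pi\sum_jb_j\mathbf 1\{|m_j|\le2Hb_j\}.$$

Put $g_j=\min\{1,2Hb_j/\tau\}^2\in\mathcal G_{j,\tau}$. If $b_j>1/(HT)$, then $2Hb_j\in(\tau/2,\tau]$ for some $\tau\in\mathcal D$, and for this $\tau$ we have $b_j\le\tau g_j/H$. Therefore
$$\Delta\le\frac2T+\sum_{\tau\in\mathcal D}\frac{2\tau}HU(\tau),\qquad U(\tau)=\sum_j\mathbb E_\pi\big[g_j;\,|m_j|\le\tau\big].\tag{7}$$

**Step 2: uncertainty on clear paths is small.** Clear paths consistent with $\pi$ contribute at most $\mathbb E_\pi g_j$ to $\mathbb M_j(g_j;\text{clear})$. On any other clear path, $\pi$ has a gap larger than $\tau$ at the first disagreement. The clear continuations from that state have mass at most one. Thus
$$\mathbb M_j(g_j;\text{clear})\le\mathbb E_\pi g_j+\Pr\nolimits_\pi(\exists h:\mathrm{gap}_h>\tau).$$

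At the first step with a gap larger than $\tau$, (6) and Cauchy–Schwarz show that the remaining squared bonuses have conditional expected sum at least $\tau^2/H$. So the last probability is at most $HB_t/\tau^2$. Also $\sum_j\mathbb E_\pi g_j\le4H^2B_t/\tau^2$. Both $\sum_j\mathbb E_\pi g_j$ and $\sum_j\mathbb M_j(g_j;\text{clear})$ are therefore at most $\min\{H,5H^2B_t/\tau^2\}$.

**Step 3: change of measure.** If $\kappa(\tau)\le1/2$, use (3). Otherwise use $U(\tau)\le\sum_j\mathbb E_\pi g_j$ and $1\le2\kappa(\tau)$. In both cases,
$$U(\tau)\le2\kappa(\tau)\big(\min\{H,5H^2B_t/\tau^2\}+H/T\big).$$
Insert this in (7) and sum over episodes, using $\sum_t\mathbb EB_t\le B$ and $\sum_{\tau\in\mathcal D}\tau\le4H^2$. Failure of (2) adds at most $H$. The additive terms total at most $2+16H^2+H\le19H^2$. ∎

## C Proofs for Section 4.1

Values and leads are defined for every $\xi\in\mathbb R^{HA}$. Backward induction gives three facts.

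* **(F1)** $\ell_h$ does not depend on offsets before step $h$.
* **(F2)** Raising $\xi_{h,a}$ by $u\ge0$ raises $\ell_h(s,a)$ by exactly $u$. It raises every optimal action value by an amount in $[0,u]$, so every lead changes by at most $u$.
* **(F3)** Raising all offsets by amounts in $[0,\omega]$ changes every lead by at most $H\omega$.

Neither $\mathbb M_j$ nor $\mathcal G_{j,\tau}$ depends on $\xi$.

### C.1 Paths with few small leads

Fix $\tau\in\mathcal D$, $L\in[\tau,\sigma]$, a length $j$, a nonempty set $S\subseteq[j]$ and actions $\mathbf a=(a_h)_{h\in S}$. Let $N(\xi)$ be the set of tied paths that take the actions $\mathbf a$ on $S$ and have lead greater than $L$ outside $S$. Define
$$\kappa_{j,S,\mathbf a}(\xi)=\sup_{g\in\mathcal G_{j,\tau}}\frac{\mathbb M_j(g;N(\xi))}{\mathbb M_j(g;m\ge-\tau)+1/T}.$$

**Lemma 1.** $\mathbb E_\xi\kappa_{j,S,\mathbf a}\le C\,2^{|S|}d_E(\log T)^2\,\tau/L$.

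*Proof.* We first check that Lemma 4 applies to $\mathcal G_{j,\tau}$ with $\epsilon=1/T$ and $D=d_E$. Put $\lambda=\tau/(2H)$. Let $(z_i,g_i)$ be $\gamma$-independent in the sense of Appendix F, with $\gamma\in[1/T,1)$ and $g_i=\min\{1,b_i/\lambda\}^2$. Since $\gamma<1$, no truncation occurs in $g_i(z_k)$ for $k<i$. Choose $f_i$ among the functions defining $b_i$ with $f_i(z_i)^2>\lambda^2\gamma$. Then $\sum_{k<i}f_i(z_k)^2\le\lambda^2\gamma$. As $\lambda\sqrt\gamma\ge1/(HT^2)$, the sequence has length at most $d_E$.

Write $S=\{h_1>\dots>h_{|S|}\}$. Let $v\in\mathbb R^{HA}$ have entry $2^{i-1}$ at $(h_i,a_{h_i})$ and zero elsewhere. By (F1) and (F2), adding $uv$ with $u\ge0$ raises $\ell_{h_i}(\cdot,a_{h_i})$ by at least
$$2^{i-1}u-\sum_{i'<i}2^{i'-1}u=u.$$
It changes every lead by at most $2^{|S|}u$.

Let $K=\lfloor L/(6\cdot2^{|S|}\tau)\rfloor$. If $K=0$, the lemma follows from $\kappa_{j,S,\mathbf a}\le1$. Otherwise fix any $\xi\in\mathbb R^{HA}$ and put $\xi^i=\xi+3\tau iv$.

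Take $0\le i<i'\le K$ and a path in $N(\xi^i)$. At $\xi^{i'}$, its leads on $S$ are at least $2\tau$, and its other leads exceed $L/2>\tau$. So the path is clear at $\xi^{i'}$. This has three consequences:

* The sets $N(\xi^0),\dots,N(\xi^{K-1})$ are disjoint.
* Their union has mass at most one, since it is clear at $\xi^K$.
* The set $\{m\ge-\tau\}$ at $\xi^{i'}$ contains $N(\xi^i)$ for all $i\le i'$.

Lemma 4, applied to the restrictions of $\mathbb M_j$ to these sets, gives
$$\sum_{i<K}\kappa_{j,S,\mathbf a}(\xi+3\tau iv)\le Cd_E(\log T)^2.$$
Integrate over $\xi$ in the box $\prod_{h,a}[-3\tau Kv_{h,a},\sigma]$. Each of its $K$ translates by $3\tau iv$ contains $[0,\sigma]^{HA}$. Its volume is at most $e^{3\tau K\|v\|_1/\sigma}\sigma^{HA}\le2\sigma^{HA}$. Thus $K\,\mathbb E_\xi\kappa_{j,S,\mathbf a}\le Cd_E(\log T)^2$. Finally, $K\ge L/(12\cdot2^{|S|}\tau)$. ∎

### C.2 Paths with many small leads

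Let $\nu_u(x)$ be the number of steps of $x$ with lead at most $u$.

**Lemma 2.** *Let $k\ge1$ be an integer and $n=\lceil\log_2H\rceil$. There is $L$ with $\sigma(4A^2H^4)^{-n}T^{-4/k}\le L\le\sigma$ such that, for every $j$,*
$$\mathbb E_\xi\,\mathbb M_j(m\ge-L,\ \nu_L>k)\le H/T^2.$$

*Proof.* We first show that for $0<u\le w\le\sigma$ and any integer $q\ge1$,
$$\mathbb E_\xi\,\mathbb M_j(m\ge-u,\ \nu_u>q,\ \nu_w\le2q)\le(4A^2H^4u/w)^q.\tag{8}$$
Partition $[0,\sigma]^{HA}$ into equal cubes of side $\omega\in[w/(2H),w/H]$. Condition on a cube, with lower corner $\xi^0$.

By (F3), a path counted in (8) has positive lead at $\xi^0$ at all but at most $2q$ steps. It is therefore consistent with one of at most $(AH)^{2q}$ deterministic policies: prescribe the actions at $\min\{2q,j\}$ steps and act optimally for $\xi^0$ elsewhere. These paths form a set of mass at most $(AH)^{2q}$ that depends only on the cube.

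Now fix a path and $q$ of its steps. Integrate out the offsets of its actions at those steps, starting from the earliest. By (F1) and (F2), all $q$ leads lie in $[-u,u]$ with probability at most $(2u/\omega)^q$. There are at most $H^q$ choices of steps. Fubini's theorem gives (8).

Set $q_i=2^ik$, $L_n=\sigma$ and $L_i=L_{i+1}/(4A^2H^4T^{2/q_i})$. Take $L=L_0$, which obeys the stated bounds because $\sum_i2/q_i\le4/k$.

Consider a path with $m\ge-L$ and $\nu_L>k$. Since $\nu_{L_n}\le H\le q_n$, some $i<n$ has $\nu_{L_i}>q_i$ and $\nu_{L_{i+1}}\le2q_i$. By (8), each $i$ contributes expected mass at most $T^{-2}$. ∎

### C.3 Proof of Theorem 2

Fix $k$ and take $L$ from Lemma 2. Let $\tau\le L$. For a tied path, let $S$ be its set of steps with lead at most $L$, which is nonempty. If $|S|\le k$, the path lies in one of the sets $N(\xi)$. Otherwise Lemma 2 counts it. Since $g\le1$,
$$\kappa(\tau)\le\sum_{j\le H}\Big(\sum_{1\le|S|\le k}\sum_{\mathbf a}\kappa_{j,S,\mathbf a}+T\,\mathbb M_j(m\ge-L,\ \nu_L>k)\Big).$$
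Taking expectations and using $1/T\le\tau/L$ gives
$$\mathbb E_\xi\kappa(\tau)\le CHd_E(\log T)^2\,\frac\tau L\sum_{i=1}^k\binom Hi(2A)^i.\tag{9}$$
For $\tau>L$, (9) follows from $\kappa\le1$.

If $k=H$, no path has $\nu_L>k$, so we may instead take $L=\sigma$. The sum in (9) is then at most $(1+2A)^H$. For general $k$, the sum multiplied by $\sigma/L$ is at most
$$(1+2AH)^k\,(4A^2H^4)^{\lceil\log_2H\rceil}\,T^{4/k}.$$
Choosing $k=\lceil\sqrt{\log T/\log(AH)}\rceil$ gives the second expression in $\Psi$. The regret bound follows from Theorem 1 and $|\mathcal D|\le C\log(HT)$. ∎

## D Proof for Section 4.2

**Construction.** We may assume $H=2n+1$. Further steps can be spent in a common absorbing state, which changes no earlier lead. The actions are $0$ and $1$, and observed rewards are Bernoulli. Put
$$\eta=\sigma2^{-n},\qquad\gamma=\frac{\eta}{4H},\qquad I_i=\{2i-1,2i\}\ \ (i\le n),\qquad I_{n+1}=\{H\}.$$
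There are three kinds of states. The rewards below are those before perturbation.

* **Absorbing states** are indexed by $I\in\{\emptyset,I_2,\dots,I_{n+1}\}$. At step $h$, action $\mathbf 1\{h\in I\}$ has mean $1/4$ and the other has mean $0$.
* **Test states** at step $h\in I_i$, $i\le n$, record independent thresholds $t_1,\dots,t_h$, each uniform on $[-4\sigma,4\sigma]$. Episodes start in a test state. Action $0$ has mean $\frac12+t_h$ and leads to absorbing state $I_{i+1}$. Action $1$ has mean $\frac12$. With probability $\gamma$ it leads to the next test state, or to the final state if $h=2n$. Otherwise it leads to absorbing state $\emptyset$.
* **Final states** record all thresholds. Define $c_1=2\sigma$ and $c_{i+1}=(c_i-t_{2i-1}-t_{2i})/2$. Action $0$ has mean $\frac12+c_{n+1}+\eta$, and action $1$ has mean $\frac12+\vartheta$.

The two MDPs have $\vartheta=0$ and $\vartheta=10\eta$. Since $|c_i|\le8\sigma$, all means lie in $[0,1-\sigma]$. Up to scaling, the four features are the reward at $\vartheta=0$, the two action indicators, and the indicator of action $1$ in a final state.

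**Leads.** Fix $\xi$. Put $\zeta_h=\xi_{h,1}-\xi_{h,0}$ and $Y_i=\sum_{h\in I_i}\zeta_h$. In an absorbing state, the action with mean $1/4$ is optimal. For $h\in I_i$, the value of state $I_{i+1}$ at step $h+1$ therefore exceeds that of state $\emptyset$ by $Y_{i+1}$. In either MDP, the lead of action $1$ in a test state is thus $y_h+\varepsilon_h$, where
$$y_h=\zeta_h-t_h-Y_{i+1},\qquad|\varepsilon_h|\le\gamma H=\eta/4.$$
The definitions give
$$c_{i+1}-Y_{i+1}=\tfrac12\big(c_i-Y_i+y_{2i-1}+y_{2i}\big).$$
Put $w_h=2^{-(n+1-i)}$ for $h\in I_i$, so that $w_h\le1$ and $\sum_{h\le2n}w_h\le2$. Unrolling the recursion, the lead of action $1$ in a final state is $\vartheta-G$, where
$$G=G_0+\sum_{h\le2n}w_hy_h,\qquad G_0=\eta+2^{-n}(2\sigma-Y_1)\in[\eta,5\eta].$$

**Information is costly when $\vartheta=0$.** Let $N$ count the episodes that take action $1$ in a final state. Such an episode took action $1$ in every test. Its gaps sum to at least
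$$\sum_{h\le2n}w_h(-y_h-\varepsilon_h)+G\ \ge\ \eta/2.$$
By (1), the regret in the first MDP is at least $\frac\eta2\mathbb E_0N$. Put $M=1/(5000\eta^2)$. If $\mathbb E_0N>M$, we are done, so assume $\mathbb E_0N\le M$.

**Too little information is costly when $\vartheta=10\eta$.** The MDPs differ only in the reward counted by $N$, whose perturbed mean lies in $[\frac12,\frac34]$. By the chain rule, the KL divergence between the two laws of the interaction is at most $600\eta^2\,\mathbb E_0N\le0.12$. The Pinsker and Markov inequalities show that $N\le4M$ with probability at least $1/2$ in the second MDP.

Draw each episode's thresholds and transition coins in advance. Call an episode *favourable* if all $2n$ coins allow continuation and every $y_h$ lies in $[\eta,2\eta]$. The required threshold intervals lie inside $[-4\sigma,4\sigma]$, so this has probability $p=(4\eta\gamma)^{2n}$. In a favourable episode, action $1$ leads by at least $3\eta/4$ in each test. Since $G\le9\eta$, it leads by at least $\eta$ in the final state. A favourable episode is therefore either counted by $N$ or incurs a gap of at least $\eta/2$.

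Suppose $T\ge1/(p\eta^2)$, which holds when $T\ge2^{Cn^2}$. By Chebyshev's inequality, there are at least $1/(2\eta^2)$ favourable episodes with probability at least $3/4$. With probability at least $1/4$, at least $1/(4\eta^2)$ of them are not counted by $N$. The regret in the second MDP is then at least $1/(32\eta)=2^n$. ∎

## E Proof for Section 5

**Step 1: a quadratic bound on gaps.** Fix an episode in which (4) holds, with policy $\pi$, and write $\bar V=\max_a\bar Q$. The function $u_h=P_h(\bar V_{h+1}-V^\star_{h+1})$ is linear in $\phi$ and takes values in $[0,H]$. Hence $q_h=e_h^2+u_h^2$ is a quadratic form in $\phi$ with $0\le q_h\le2\beta^2$.

By (4), $W_h=\tilde Q_h-Q_h^\star$ lies between $u_h+e_h/2$ and $u_h+3e_h/2$. Thus $q_h/4\le W_h^2\le4q_h$. Since $\pi$ maximizes $\tilde Q_h$, every optimal action $a^\star$ satisfies $W_h(s,a^\star)+\mathrm{gap}_h(s,\pi_h(s))\le W_h(s,\pi_h(s))$. Therefore
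$$\mathrm{gap}_h(s,\pi_h(s))^2\le4q_h(s,\pi_h(s)),\qquad q_h(s,a^\star)\le16q_h(s,\pi_h(s)).\tag{10}$$
Unrolling (4) gives $u_h\le\frac32\mathbb E_\pi[\sum_{j>h}e_j\mid s_h,a_h]$, and so
$$\mathbb E_\pi q_h\le4H\,\mathbb E_\pi\sum_je_j^2.\tag{11}$$

**Step 2: coverage for all state distributions at once.** Every bounded subset of $\mathbb R^d$ contains at most $d$ points that express all its members with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). Apply this to the features, and let $\mu_h$ be the average of the corresponding laws $P_{h-1}(\cdot\mid z_i)$. Set $\mu_1=\rho$. Every state distribution at step $h$ has a $\mu_h$-density $p$ with $|p|\le2d$, lying in a fixed space of bounded functions of dimension at most $d$.

Fix an action $a$. Let $\mathcal G$ consist of all functions $|p(s)|\,q(s,a)/(4d\beta^2)$, where $p$ is such a density and $q$ is a quadratic form in $\phi$ with values in $[0,2\beta^2]$. This class does not depend on $\xi$. Its members are absolute values of functions bounded by one in a space of dimension at most $d^3$.

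Applying the same spanning fact to the evaluation functionals writes those functions as linear functions with features and weights of norm at most $2d^{3/2}$. A $\gamma$-independent sequence for $\mathcal G$ is an eluder sequence for them at scale $\gamma$. Lemma 4 therefore applies with $\epsilon=1/(4d\beta^2T)$ and $D=\widetilde{\mathcal O}(d^3)$. Define
$$\theta_{h,a}(\tau)=\sup_{g\in\mathcal G}\frac{\mu_h(g;\,|\ell_h(\cdot,a)|\le\tau)}{\mu_h(g;\,\ell_h(\cdot,a)\ge-\tau)+\epsilon}.$$

Let $K=\lfloor\sigma/(3\tau)\rfloor$, and raise $\xi_{h,a}$ by $3\tau i$ for $i=0,\dots,K-1$. By (F2), the sets in the numerator are disjoint, and each lies in its own and every later denominator set. By Lemma 4, the $K$ values of $\theta_{h,a}(\tau)$ sum to $\widetilde{\mathcal O}(d^3)$. Integrating $\xi_{h,a}$ over $[-\sigma,\sigma]$ gives
$$\mathbb E_\xi\theta_{h,a}(\tau)=\widetilde{\mathcal O}(d^3\tau/\sigma).\tag{12}$$
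If $K=0$, this is immediate from $\theta_{h,a}\le1$.

**Step 3: summation.** By (10),
$$\mathbb E_\pi\big[\mathrm{gap}_h;\ a_h=a,\ \tau/2<\mathrm{gap}_h\le\tau\big]\le\frac8\tau\,\mathbb E_\pi\big[q_h;\ a_h=a,\ |\ell_h|\le\tau\big].$$
The last expectation is at most $\mathbb E_\pi q_h$. If $\theta=\theta_{h,a}(\tau)\le1/2$, it is also at most
$$2\theta\Big(\mathbb E_\pi\big[q_h(s_h,a);\ \ell_h(s_h,a)>\tau\big]+1/T\Big).$$
By (10), in both cases it is at most $2\theta(16\,\mathbb E_\pi q_h+1/T)$.

Sum over episodes, steps, actions and $\tau=H2^{-i}>1/T$. Smaller gaps and the failure of (4) contribute at most $2H$. By (5) and (11),
$$R(T)\le\widetilde{\mathcal O}(d^3H^4)\sum_{h,a,\tau}\frac{\theta_{h,a}(\tau)}\tau+2H.$$
Taking expectations and using (12) proves Theorem 4. ∎

## F Auxiliary lemmas

Let $\mathcal G$ be a class of nonnegative functions. A sequence $(z_i,g_i)$ with $g_i\in\mathcal G$ is *$\gamma$-independent* if $\sum_{k<i}g_i(z_k)\le\gamma<g_i(z_i)$ for all $i$.

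Lemma 3 is the counting argument of Russo and Van Roy (2013). Lemma 4 extends the sensitivity bounds of Wang et al. (2020) and Kong et al. (2021) from points to measures.

**Lemma 3.** *Suppose every $\gamma$-independent sequence has length at most $D$. Then every sequence with $g_i(z_i)>\gamma$ and $\sum_{k<i}g_i(z_k)\le Z$ for all $i$ has length at most $D(Z/\gamma+1)$.*

*Proof.* Distribute the indices, in order, among $\lfloor Z/\gamma\rfloor+1$ groups. Put $i$ in a group whose current members $k$ satisfy $\sum_kg_i(z_k)\le\gamma$. Such a group exists, since otherwise the total would exceed $Z$. Each group is $\gamma$-independent. ∎

**Lemma 4.** *Let $\mathcal G$ be $[0,1]$-valued, $\epsilon\in(0,1/2]$ and $D\ge1$. Suppose that for each $\gamma\in[\epsilon,1)$, every $\gamma$-independent sequence has length at most $D$. If the measures $\eta_1,\dots,\eta_K$ have total mass at most one, then*
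$$\sum_{k\le K}\ \sup_{g\in\mathcal G}\ \frac{\eta_k(g)}{\epsilon+\sum_{i\le k}\eta_i(g)}\le CD\log^2(1/\epsilon).$$

*Proof.* First take $N\ge1/\epsilon$ and any sequence $(z_i,g_i)$ of length at most $N$. Put $X_i=\epsilon N+\sum_{k\le i}g_i(z_k)$. We claim
$$\sum_i g_i(z_i)/X_i\le CD\log^2(1/\epsilon).\tag{13}$$
Terms with $g_i(z_i)\le\epsilon$ contribute at most one. Group the others by $g_i(z_i)\in(\gamma,2\gamma]$ and $X_i\in[Z,2Z)$, where $\gamma/\epsilon$ and $Z/(\epsilon N)$ range over $1,2,4,\dots$. There are at most $C\log^2(1/\epsilon)$ nonempty groups. By Lemma 3, each has at most $D(2Z/\gamma+1)$ members. Each member contributes at most $2\gamma/Z$, and $\gamma\le Z$. So each group contributes at most $6D$, which proves (13).

Now fix $g^{(1)},\dots,g^{(K)}\in\mathcal G$. For each nonzero $\eta_k$, draw $\lfloor N\eta_k(1)\rfloor$ independent points from its normalization and pair them with $g^{(k)}$. List the blocks in order. In (13), enlarge each denominator to include the whole current block. As $N\to\infty$, the law of large numbers gives
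$$\sum_k\frac{\eta_k(g^{(k)})}{\epsilon+\sum_{i\le k}\eta_i(g^{(k)})}\le CD\log^2(1/\epsilon).$$
Taking the supremum over each $g^{(k)}$ completes the proof. ∎
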